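# Exact Sequential Conditional Independence Testing via Pairwise Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Betting tests of conditional independence are exact under the Model-X assumption, but typically become approximate once the conditional law is estimated. We study when an exact test supermartingale still exists, and how fast it can grow. With one observation per bet, even unknown constant means hide some dependence. With two, we prove a universality theorem for every separable model of the conditional laws, with the covariate distribution unrestricted. Suppose a conditional law can be detected by some valid test under every covariate distribution that makes it dependent. Then, under each such distribution, an exact kernel bet on pairs detects it. The competing tests may use any sample size; they must be continuous in the two tested variables, which is automatic for discrete data. We also find the order of the optimal worst-case growth rate at every batch size $b$ for Hölder conditional means, apart from one boundary smoothness. Against expected conditional covariance $\varepsilon$ and covariate densities bounded above and below, it is $\varepsilon^2\min\{1,(b-1)\varepsilon^\kappa\}$ for an explicit $\kappa$.

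## 1 Introduction

Does a treatment still predict recovery once the patient's history is accounted for? Does a lender's decision depend on an applicant's neighborhood, given their finances? Both questions ask whether $A\perp B\mid C$. In both, records accumulate over time, and an analyst would like to stop as soon as the evidence is convincing.

Testing by betting allows this, provided that the bettor's wealth is a supermartingale under the null. For conditional independence (CI), the standard constructions obtain this property from exact knowledge of $P_{A\mid C}$ (Candès et al., 2018; Shaer et al., 2023; Grünwald et al., 2024). The SKCI test of He and Sutherland (2026) instead estimates conditional mean embeddings online and bets on small batches. It performs well empirically, but estimation error gives its wealth a drift, and its Type I error bound worsens with the time horizon.

In this paper we ask whether that drift is unavoidable. Some assumption is needed, because unrestricted CI cannot be tested (Shah and Peters, 2020). Granting an assumption under which testing is possible, can it be done by an exact supermartingale with small batches? We give three answers.

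1. **Pairs suffice.** Bets on single observations fail in very simple models. In any separable model, however, a conditional law that continuous tests can detect at every covariate law making it dependent can also be detected by betting on pairs (Theorem 4.3). The payoff is a constant minus a kernel. One strategy handles all such alternatives whose covariate law has a density with respect to a fixed measure.
2. **Under overlap, pairs lose a bounded factor.** If null likelihood ratios are bounded above and below, batches of size $b$ improve on pairs by a factor depending only on $b$ and those bounds (Theorem 4.5).
3. **Exactness has a sharp price.** For Hölder conditional means, with the larger smoothness different from $d/4$, we determine the worst-case growth rate up to constants for every $b$ (Theorem 4.6). This identifies the batch size needed to match the Model-X order.

An example shows that neither the quantifier over covariate laws in the first result nor the overlap in the second can be removed.

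## 2 Background

### 2.1 Sequential Testing via Betting on Batches

We observe i.i.d. copies of $Z=(C,Y)$, where $Y=(A,B)$, in batches of size $b$. The variable $C$ takes values in a standard Borel space, and $A,B$ take values in Polish spaces.

A *batch-$b$ test supermartingale* is a nonnegative process $(W_t)$ with $W_0=1$, where $W_t$ is a function of the first $t$ batches, that is a supermartingale in the batch filtration under every null law. By Ville's inequality, rejecting when $W_t\ge1/\alpha$ has level $\alpha$ over an infinite horizon.

The *optimal growth rate* $\Gamma_b(Q)$ is the supremum of all $\Gamma$ for which some such process satisfies
$$\liminf_{t\to\infty}\frac{\log W_t}{bt}\ge\Gamma\qquad Q\text{-almost surely.}$$

A *payoff* is a bounded measurable function $V$ of one batch with $\mathbb E_{P^b}V\le0$ for every null law $P$. Multiplying the factors $1+\lambda V$ over batches gives a test supermartingale when $\lambda>0$ is small. If $\mathbb E_{Q^b}V>0$, a small enough $\lambda$ gives exponential growth under $Q$, because
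$$\log(1+x)\ge x-x^2\qquad(|x|\le1/2).\tag{1}$$

We call a measurable function of several observations *regular* if it is continuous in their $Y$ values when their $C$ values are fixed. If $A$ and $B$ are discrete, every measurable function is regular.

### 2.2 Models for the Conditional Laws

A *conditional* is a Borel map $q:c\mapsto q_c$ giving the law of $Y$ at $C=c$. A *design* is a law $\nu$ for $C$, and $\nu\otimes q$ is the joint law. A *model* $\mathcal M$ is a nonempty set of conditionals of the product form $p_c=f_c\otimes g_c$. It defines the null hypothesis
$$H_0=\{\nu\otimes p:\ p\in\mathcal M,\ \nu\text{ any design}\}.$$
Model-X is the case where $f$ is fixed and $g$ is arbitrary.

A model is *separable* if it has a countable subset $\mathcal M_0$ such that every $p\in\mathcal M$ can be approximated weakly, at any finite set of points $c$, by members of $\mathcal M_0$. Families continuous in a Euclidean parameter are separable. So is the set of all Borel maps $g$, by approximation with step functions. Leaving $B\mid C$ unrestricted therefore preserves separability.

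Fix continuous functions $|\phi_i|\le1$ that determine weak convergence of laws of $Y$. Put $\Phi(y)=(2^{-i}\phi_i(y))_{i\ge1}\in\ell^2$, and write $\mu_q(c)=\int\Phi\,dq_c$ for the conditional mean embedding.

### 2.3 Challenges in Exact Calibration

With an estimated conditional, He and Sutherland (2026) and Reyero-Lobo et al. (2026) obtain approximate bets and bound the resulting Type I inflation. Better estimation alone cannot give exactness. When the null laws have the same null sets, a supermartingale must remain valid under all of them after almost every history, however implausible that history has made them. This is the fork-convexity obstruction of Ramdas et al. (2022).

Batching is a known response. Podkopaev et al. (2023) and Saha and Ramdas (2024) bet on pairs to test independence and exchangeability. Both use a swap symmetry, which CI lacks when the values of $C$ are distinct.

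For general i.i.d. nulls, Ram and Ramdas (2026) approach the optimal growth rate with blockwise supermartingales, and Ramdas (2026) characterizes power-one testing through finite-block events. In these results the block length is not bounded in advance. Boeken et al. (2026) show that equicontinuous conditionals make CI testable. Our concern is what can be done with a prescribed batch size, under any assumption that makes testing possible.

## 3 Methodology

We first show the mechanism in the setting of SKCI.

**The Drift of the KCI Score.** Let $\phi_A,\phi_B,\phi_C,\phi_0$ be feature maps of norm at most one into separable Hilbert spaces. The last two act on $C$, and $k_0$ is the kernel of $\phi_0$. Assume that
$$\mathbb E[\phi_A(A)\mid C]=F\phi_0(C),\qquad \|F\|_{\rm HS}\le R,\tag{2}$$
with $F$ unknown and $R$ known. Nothing is assumed about $B\mid C$.

Take any estimates with $\|\widehat F\|_{\rm HS}\le R$ and $\|\widehat\mu_B(c)\|\le1$, and any witness $w$ with $\|w\|\le1$. Define
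$$r_A=\phi_A(A)-\widehat F\phi_0(C),\qquad r_B=\phi_B(B)-\widehat\mu_B(C),$$
$$T(Z)=\langle w,\ r_A\otimes r_B\otimes\phi_C(C)\rangle.$$
Up to scaling, the raw SKCI score averages $T$ over a batch. Its null mean depends on the unknown regression errors.

**A Pairwise Correction.** Two fresh observations can measure the regression error without bias. For $\gamma>0$, let
$$V(Z,Z')=\frac{T(Z)+T(Z')}2-\gamma-\frac{64R^2}{\gamma^3}\,k_0(C,C')\langle r_A,r_A'\rangle.\tag{3}$$

**Proposition 3.1 (Exact KCI Payoff).** *Under every conditionally independent law satisfying (2), $\mathbb EV\le0$, however inaccurate the estimates are.*

*Proof.* Put $\delta(c)=(F-\widehat F)\phi_0(c)$ and
$$S=\mathbb E\,k_0(C,C')\langle r_A,r_A'\rangle=\|\mathbb E[r_A\otimes\phi_0(C)]\|^2 .$$
Then $\mathbb E\|\delta(C)\|^2=\langle F-\widehat F,\mathbb E[r_A\otimes\phi_0(C)]\rangle\le2R\sqrt S$. Conditional independence and $\|r_B\|\le2$ give $\mathbb ET\le2\,\mathbb E\|\delta(C)\|\le(64R^2S)^{1/4}$. Now use $x\le\gamma+x^4/\gamma^3$. ∎

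> **Algorithm 1: Exact KCI betting on pairs.** Set $W_0=1$. For $t=1,2,\dots$:
> 1. Choose $\widehat F,\widehat\mu_B,w,\gamma$ from past data, by any method respecting the norm bounds.
> 2. Choose a stake $0\le\lambda_t\le1/\|V\|_\infty$, with $V$ as in (3).
> 3. Observe a pair and set $W_t=W_{t-1}(1+\lambda_tV)$. Reject if $W_t\ge1/\alpha$.

Under an alternative satisfying (2), the correction has mean zero when $\widehat F=F$. With the best witness, the payoff then has mean equal to the norm of the KCI operator minus $\gamma$. The quality of the estimates thus affects only power.

Second-order U-statistics have long been used to estimate such biases (Robins et al., 2008), and $S$ is the kernel conditional moment discrepancy of Muandet et al. (2020). Here that quantity is charged inside each bet.

**The General Form.** Suppose a bounded Hilbert-valued feature $\Xi$ satisfies $\mathbb E_Q\Xi=0$, and $\|\mathbb E_P\Xi\|^2\ge\gamma$ for all null laws $P$. Then
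$$V(z,z')=\gamma-\langle\Xi(z),\Xi(z')\rangle\tag{4}$$
is a payoff with mean $\gamma$ under $Q$. The vectors $\mathbb E_P\Xi$ may average to zero over different nulls, which defeats a single-observation bet. Their squared norms cannot.

The difficulty is to show that such a feature exists, since null designs may concentrate wherever the model oscillates.

## 4 Theoretical Analysis

We treat single observations, then pairs, then general batches. Proofs are in the appendices.

### 4.1 One Observation per Bet

The following standard argument underlies all our impossibility results.

**Lemma 4.1 (Mixture Bound).** *Let $M$ be a finite mixture of laws $P^b$, where each $P$ is a null law mutually absolutely continuous with $Q$. Every batch-$b$ test supermartingale satisfies*
$$\int W_t\,dM\le W_{t-1}\qquad Q\text{-almost surely},\tag{5}$$
*where the integral is over the last batch. Consequently $\Gamma_b(Q)\le \mathrm{KL}(Q^b\|M)/b$. The expected number of observations until rejection is at least $b\log(1/\alpha)/\mathrm{KL}(Q^b\|M)$.*

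**Proposition 4.2 (Single Observations Fail).** *Let $P_i=\nu\otimes(f^i\otimes g^i)$, $i=0,1$, be mutually absolutely continuous null laws. Suppose that $f^0_c\ne f^1_c$ and $g^0_c\ne g^1_c$ on a set of positive $\nu$-measure. Then $Q=(P_0+P_1)/2$ is conditionally dependent, and every batch-1 test supermartingale has power at most $\alpha$ against $Q$.*

This already applies when $A$ and $B$ are coins with unknown biases that do not depend on $C$.

### 4.2 Universality of Pairwise Betting

Call a design $\nu$ *relevant for $q$* if $\nu\otimes q$ is conditionally dependent.

**Theorem 4.3 (Pairs Suffice).** *Let $\mathcal M$ be a separable model and $q$ a conditional. The following are equivalent.*

**(a)** *For every relevant design $\nu$, there are a sample size $n$ and a regular test $\varphi$ with values in $[0,1]$ such that*
$$\mathbb E_{(\nu\otimes q)^n}\varphi>\sup_{p\in\mathcal M}\mathbb E_{(\nu\otimes p)^n}\varphi .$$

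**(b)** *For no relevant design $\nu$ is $\mu_q$ the weak limit in $L^2(\nu;\ell^2)$ of a sequence $\mu_{p_j}$ with $p_j\in\mathcal M$.*

**(c)** *For every relevant design $\nu$, there is a regular payoff of the form (4), valid for all of $H_0$, with mean $\gamma>0$ under $\nu\otimes q$.*

*Moreover, fix a $\sigma$-finite measure $\rho$. There is a single batch-2 test supermartingale for $H_0$ that grows exponentially, almost surely, under every $\nu\otimes q$ for which $q$ satisfies these conditions and $\nu\ll\rho$ is relevant.*

Condition (a) asks very little. The test may be tailored to the alternative, may know the design, and need only have power above its size. It covers sequential tests that reject when a regular statistic exceeds a threshold: truncate the test at a finite time and smooth the threshold.

Regularity can be dropped from (a) if the laws $p_c$ have uniformly bounded densities with respect to one probability measure (Appendix B.1).

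Condition (b) gives a criterion that involves $A\mid C$ alone.

**Corollary 4.4 (Replacing Model-X).** *Let $\mathcal M$ be separable. Let $\Psi$ be a countable family of bounded continuous functions that determines laws of $A$. Suppose that for every $\psi\in\Psi$ and every design $\nu$, the class*
$$\Big\{c\mapsto\int\psi\,df_c:\ f\otimes g\in\mathcal M\Big\}$$
*is totally bounded in $L^2(\nu)$. Then, for any $\sigma$-finite $\rho$, one batch-2 test supermartingale grows exponentially under every conditionally dependent law whose design is absolutely continuous with respect to $\rho$.*

No estimation rate or auxiliary sample is required.

### 4.3 Optimal Growth at Each Batch Size

We next compare pairs with larger batches. In the following theorem only, the null is an arbitrary nonempty set of laws.

**Theorem 4.5 (Comparison under Overlap).** *Suppose $1/\Lambda\le dP/dQ\le\Lambda$ for every null law $P$. Then, for all $b\ge2$,*
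$$\Gamma_b(Q)\le4(b-1)\Lambda^{2b}\,\Gamma_2(Q).$$

The factor does not depend on the complexity of the null. The theorem covers finite-valued $A,B$ with conditional cell probabilities bounded away from zero, when null designs have densities bounded above and below relative to that of $Q$.

For smooth models we obtain the exact order, with null designs again unrestricted. Let $C\in[0,1]^d$ and $A,B\in[-1,1]$. Write $\mathcal H^s$ for the functions bounded by one in the Hölder ball of smoothness $s$ and radius $L>0$. Let $\mathcal H^0$ consist of all Borel functions bounded by one.

Fix $s>0$ and $0\le s'\le s$. The model consists of all product conditionals with
$$\mathbb E[A\mid C]\in\mathcal H^s,\qquad \mathbb E[B\mid C]\in\mathcal H^{s'}.\tag{6}$$
Let $\mathcal Q(\varepsilon)$ be the set of laws that satisfy (6), have a design density with values in $[1/2,2]$, and have $|\mathbb E\operatorname{Cov}(A,B\mid C)|\ge\varepsilon$.

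**Theorem 4.6 (The Price of a Batch Size).** *Suppose $s\ne d/4$, and put*
$$\kappa=\begin{cases}\dfrac d{2s},&s>d/4,\\[2mm]\dfrac{d-2s+2s'}{s+s'},&s<d/4.\end{cases}$$
*For all $b\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\inf_{Q\in\mathcal Q(\varepsilon)}\Gamma_b(Q)\ \asymp\ \varepsilon^2\min\{1,(b-1)\varepsilon^\kappa\}.$$
*The constants and $\varepsilon_0$ depend only on $d,s,s',L$. For each $b$, one test supermartingale attains this order simultaneously for all such $\varepsilon$ and all $Q\in\mathcal Q(\varepsilon)$.*

The proof also shows that $\varepsilon^2$ is the best possible order even when both conditional laws are known. Batches of order $\varepsilon^{-\kappa}$ are therefore necessary and sufficient to match Model-X.

## 5 Examples

**Linear Gaussian Conditionals.** Let $A\mid C\sim\mathcal N(\beta^\top C,1)$, with $\beta\in\mathbb R^d$ unknown and unbounded, and leave $B\mid C$ arbitrary. This model contains the first benchmark of He and Sutherland (2026). Removing $\beta$ by projection requires more than $d$ observations per batch, for covariates in general position.

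Corollary 4.4 shows that two are enough. Take $\Psi$ to be the bounded increasing ramps with rational breakpoints. Each class in the corollary is then a monotone transform of a linear class. It is therefore VC-subgraph, and totally bounded in every $L^2(\nu)$ (van der Vaart and Wellner, 1996, Section 2.6).

**Neural Networks.** The same argument applies when $\beta^\top C$ is replaced by a ReLU network of fixed architecture with unbounded weights. Such networks have finite pseudo-dimension (Bartlett et al., 2019).

**One Smooth Regression.** If $B\mid C$ is unrestricted, Theorem 4.6 gives $\kappa=\max\{d/(2s),\,d/s-2\}$. When $s>d/4$, assuming that $\mathbb E[B\mid C]$ is equally smooth does not change the order of the optimal growth.

**Where Pairs Fail.** The next result adapts the finite-field hyperplanes that Feldman and Ghazi (2017) used to separate statistical queries of different arities.

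**Proposition 5.1 (Every Batch Size Can Be Critical).** *For each $D\ge1$, there are a countable model with binary $A,B$ and an alternative $Q$ with the following properties. Every test supermartingale with $b\le D$ has power at most $\alpha$ against $Q$, whereas $\Gamma_{D+1}(Q)>0$. There is also a sequence of finite models and alternatives along which $\Gamma_D\to0$ while $\Gamma_{D+1}$ stays bounded away from zero.*

Thus Theorem 4.3 does not hold one design at a time, and Theorem 4.5 needs its upper bound on likelihood ratios.

## 6 Discussion

Exact betting against CI does not require knowing a conditional law. In the sense of Theorem 4.3, the assumptions that permit testing already permit exact betting on pairs. Since our strategies use payoffs that are valid batch by batch, they also stay valid if the null law changes adversarially between batches.

Small batches do cost power. In the setting of Theorem 4.6, no exact supermartingale with a fixed batch size attains the Model-X order as $\varepsilon\to0$. That order requires larger batches or a procedure that is not an exact supermartingale, such as a more general e-process.

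Several limitations remain. The general strategy of Theorem 4.3 is nonconstructive, unlike Algorithm 1, and we prove its simultaneous power only for dominated designs. The growth guarantees are asymptotic in time. Theorem 4.6 leaves out $s=d/4$.

## A Proofs for Section 4.1

**Proof of Lemma 4.1.** For each component $P$, the inequality $\int W_t\,dP^b\le W_{t-1}$ holds for $P$-almost every history, hence for $Q$-almost every history. Averaging gives (5).

Let $L_i$ be $dM/dQ^b$ evaluated on batch $i$. By (5), $W_t\prod_{i\le t}L_i$ is a nonnegative $Q$-supermartingale, so it is almost surely bounded. We may assume that $K=\mathrm{KL}(Q^b\|M)=-\mathbb E_Q\log L_1$ is finite. The strong law then gives $\limsup t^{-1}\log W_t\le K$.

Let $\tau$ be the rejection round, and suppose $\mathbb E_Q\tau<\infty$. Optional stopping gives $\mathbb E_Q\prod_{i\le\tau}L_i\le\alpha$. Jensen's inequality and Wald's identity give $K\,\mathbb E_Q\tau\ge\log(1/\alpha)$. ∎

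**Proof of Proposition 4.2.** The conditional of $Q$ minus the product of its marginals equals $(f^1_c-f^0_c)\otimes(g^1_c-g^0_c)/4$. This is nonzero on a set of positive measure. By (5) with $M=Q$, the wealth is a $Q$-supermartingale, and Ville's inequality applies. ∎

## B Proof of the Universality Theorem

We prove (a)⇒(b), then a separation lemma that yields (b)⇒(c)⇒(a). We then combine the payoffs into one strategy.

### B.1 Weak Limits Cannot Be Detected

Suppose $\mu_{p_j}\rightharpoonup\mu_q$ in $L^2(\nu;\ell^2)$. Put $P_j=\nu\otimes p_j$ and $Q=\nu\otimes q$.

Let $U$ be a Borel set with $\nu(U)>0$. Testing against $1_U$ times a coordinate vector shows that the law of $Y$ given $C\in U$ under $P_j$ converges weakly to that under $Q$. Products of weakly convergent laws converge weakly. Hence
$$\mathbb E_{P_j^n}\big[1_E(C_1,\dots,C_n)G(Y_1,\dots,Y_n)\big]\to\mathbb E_{Q^n}[1_EG]$$
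for every bounded continuous $G$ and measurable rectangle $E$. All these laws have covariate marginal $\nu^n$, so approximation by finite unions of rectangles extends this to every Borel $E$.

This is stable convergence. It implies convergence of the integrals of all bounded measurable functions that are continuous in the $Y$ values (Häusler and Luschgy, 2015, Chapter 2). Thus $\mathbb E_{P_j^n}\varphi\to\mathbb E_{Q^n}\varphi$ for every regular test, and the inequality in (a) fails at $\nu$. This proves (a)⇒(b).

Suppose in addition that $p_c\le K\lambda$ for all $p,c$, where $K$ is a constant and $\lambda$ is a probability measure. Then $P_j^n\le K^n(\nu\otimes\lambda)^n$. Bounded regular functions are dense in $L^1((\nu\otimes\lambda)^n+Q^n)$, so the convergence extends to all Borel tests.

### B.2 A Separation Lemma

Let $\mathcal D$ be the Borel set on which $q_c$ is not a product. A design is relevant exactly when it gives $\mathcal D$ positive mass. Write $\Delta_p=\mu_p-\mu_q$.

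A Borel map from a Polish space to a second countable space is continuous for some finer Polish topology with the same Borel sets (Kechris, 1995, Theorem 13.11). Apply this to $c\mapsto(1_{\mathcal D}(c),(\Delta_p(c))_{p\in\mathcal M_0})$. We obtain a complete separable metric in which $\mathcal D$ is closed and every $\Delta_p$ with $p\in\mathcal M_0$ is continuous.

The next argument adapts the tree construction behind van Handel's (2013) characterization of universal Glivenko–Cantelli classes. We put weights on the tree so that the resulting design reproduces a prescribed conditional.

**Lemma B.1 (Separation).** *Assume (b), and let $S\subseteq\mathcal D$ be nonempty and closed. There are $\delta\in(0,1]$ and nonempty relatively open sets $U_1,\dots,U_m\subseteq S$ such that every $p\in\mathcal M$ satisfies*
$$\max_{l\le m}\ \operatorname{dist}\big(0,\operatorname{conv}\Delta_p(U_l)\big)\ge\delta .$$

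*Proof.* Suppose not. Then for any $\delta\in(0,1]$ and any finite family of nonempty relatively open sets, some $p$ has, on each set, a finite convex combination of values of $\Delta_p$ with norm below $\delta$. Only finitely many points are involved, so separability lets us take $p\in\mathcal M_0$.

We build a finitely branching tree of nonempty relatively open sets, with root $S$. Given the sets $U_v$ at depth $j-1$, choose one $p_j\in\mathcal M_0$, points $c_{vi}\in U_v$, and probability weights $(\lambda_{vi})_i$ such that
$$\Big\|\sum_i\lambda_{vi}\Delta_{p_j}(c_{vi})\Big\|<1/j\quad\text{for every }v.$$
Let the child $U_{vi}$ be a relatively open neighborhood of $c_{vi}$, of diameter at most $1/j$ and with closure inside $U_v$. By continuity, we can also require that $\Delta_{p_j}$ stays within $1/j$ of $\Delta_{p_j}(c_{vi})$ on it.

Descend the tree at random with the weights $\lambda_{vi}$, and let $\mathcal G_j$ be generated by the first $j$ steps. By completeness, the sets visited intersect in a single point $X\in S$, which is $\mathcal G_\infty$-measurable. Its law $\nu'$ is relevant because $S\subseteq\mathcal D$. By construction,
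$$\|\mathbb E[\Delta_{p_j}(X)\mid\mathcal G_{j-1}]\|\le2/j .$$

Take $G\in L^2(\nu';\ell^2)$ and put $G_j=\mathbb E[G(X)\mid\mathcal G_{j-1}]$. Since $\|\Delta_p\|\le2$,
$$|\mathbb E\langle G(X),\Delta_{p_j}(X)\rangle|\le\frac2j\,\mathbb E\|G(X)\|+2\,\mathbb E\|G(X)-G_j\|.$$
The right side tends to zero by martingale convergence. So $\mu_{p_j}\rightharpoonup\mu_q$ in $L^2(\nu';\ell^2)$, contradicting (b). ∎

### B.3 Construction of the Payoff

Assume (b), and let $\nu$ be relevant. Apply Lemma B.1 to the support $S$ of the restriction of $\nu$ to $\mathcal D$. Each $U_l$ has positive $\nu$-measure; let $x=\min_l\nu(U_l)$. Define the bounded regular feature
$$\Xi(c,y)=\Big(1_{U_l}(c)-\nu(U_l),\ \ 1_{U_l}(c)\,\big(\Phi(y)-\mu_q(c)\big)\Big)_{l\le m}.$$
It has mean zero under $\nu\otimes q$.

Let $P=\nu''\otimes p$ be any null law, and take the index $l$ that the lemma provides for $p$. There are two cases.

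- If $\nu''(U_l)\le x/2$, the first part of block $l$ has mean at most $-x/2$.
- Otherwise, the mean of the second part is $\nu''(U_l)$ times a point in the closed convex hull of $\Delta_p(U_l)$. Its norm is at least $\delta x/2$.

In both cases $\|\mathbb E_P\Xi\|^2\ge\gamma:=(\delta x/2)^2$. So (4) gives (c).

Finally, (c) implies (a) with $n=2$ and $\varphi=\frac12+V/(2\|V\|_\infty)$.

### B.4 One Strategy for All Alternatives

The next lemma is a countable-mixture argument. Degenne and Serré (2026, Theorem 5.5) prove a related statement for e-processes and dominated alternatives.

**Lemma B.2 (Aggregation).** *Fix $b$ and a $\sigma$-finite $\rho$. Let $\mathcal E$ be the set of regular functions $E$, bounded above and away from zero, such that $E-1$ is a payoff. One batch-$b$ test supermartingale satisfies*
$$\liminf_t t^{-1}\log W_t\ge\sup_{E\in\mathcal E}\mathbb E_{Q^b}\log E$$
*almost surely, under every $Q$ whose design is absolutely continuous with respect to $\rho$.*

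*Proof.* Identify $Q=\nu\otimes q$ with $(w,w\mu_q)$, where $w=d\nu/d\rho$. This is a point of the separable space $L^1(\rho;\mathbb R\times\ell^2)$.

Suppose $Q_n\to Q$ in this space. The designs converge in total variation. Every subsequence has a further subsequence along which $q_{n,c}\to q_c$ weakly for $\nu$-almost every $c$. Bounded convergence then shows that $Q\mapsto\mathbb E_{Q^b}\log E$ is continuous for each $E\in\mathcal E$.

For each rational $x$, the open sets $\{Q:\mathbb E_{Q^b}\log E>x\}$ therefore have a countable subfamily with the same union. List the functions selected for all $x$ as $E_1,E_2,\dots$, and put
$$W_t=\sum_i2^{-i}\prod_{u\le t}E_i(\text{batch }u).$$
The strong law, applied to each term, proves the claim. ∎

Applying the lemma to $E=1+\lambda V$, with $V$ from (c) and $\lambda$ small, completes the proof of Theorem 4.3. ∎

### B.5 Proof of Corollary 4.4

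We verify (b) for every $q$. Suppose $p_j=f^j\otimes g^j$ and $\mu_{p_j}\rightharpoonup\mu_q$ in $L^2(\nu;\ell^2)$. Write $q(G)$ for the function $c\mapsto\int G\,dq_c$. By Section B.1, $p_j(G)\rightharpoonup q(G)$ in $L^2(\nu)$ for all bounded continuous $G$.

For $\psi\in\Psi$, total boundedness upgrades $f^j(\psi)\rightharpoonup q(\psi)$ to norm convergence. For bounded continuous $\chi$ on the space of $B$, it follows that $f^j(\psi)g^j(\chi)\rightharpoonup q(\psi)q(\chi)$. Thus $q(\psi\otimes\chi)=q(\psi)q(\chi)$ almost everywhere.

Let $\chi$ range over a countable determining family of strictly positive functions. For almost every $c$, reweighting $q_c$ by any such $\chi(B)$ leaves the law of $A$ unchanged. Hence $q_c$ is a product almost everywhere, and $\nu$ is not relevant. ∎

## C Proof of the Comparison under Overlap

Put $L_P=dP/dQ$. Let $K$ be the element of least norm in the closed convex hull of $\{L_P\otimes L_P\}$ in $L^2(Q^2)$. We may take $0\le K\le\Lambda^2$, and $\mathbb E_{Q^2}K=1$. Write $\|K\|^2=1+\chi$, so that $1\le1+\chi\le\Lambda^2$.

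**A bet on pairs.** The projection inequality gives $\mathbb E_{P^2}K\ge1+\chi$ for every null law. So $V=1+\chi-K$ is a payoff, with
$$|V|\le\Lambda^2,\qquad \mathbb E_{Q^2}V=\chi,\qquad \mathbb E_{Q^2}V^2=\chi(1+\chi)\le\Lambda^2\chi .$$
Using (1) with $\lambda=1/(2\Lambda^2)$ gives $\Gamma_2(Q)\ge\chi/(8\Lambda^2)$.

**A bound for larger batches.** Draw $P,P'$ independently from a finitely supported prior on the null, and put $X=\mathbb E_Q[L_PL_{P'}]-1$. Then $-1\le X\le\Lambda-1$ and $\mathbb EX=\|\mathbb EL_P-1\|^2\ge0$.

The mixture $M_b$ of the laws $P^b$ has $\chi^2(M_b\|Q^b)=\mathbb E(1+X)^b-1$. Taylor's theorem gives
$$\chi^2(M_b\|Q^b)\le b\,\mathbb EX+\binom b2\Lambda^{b-2}\,\mathbb EX^2\le\binom b2\Lambda^{b-2}\chi^2(M_2\|Q^2).$$
Any positive variable $L$ with mean one satisfies
$$-\mathbb E\log L\le\mathbb E[1/L-1]=\mathbb E\,\frac{(L-1)^2}{L}.\tag{7}$$
Since $dM_b/dQ^b\ge\Lambda^{-b}$, we get $\mathrm{KL}(Q^b\|M_b)\le\binom b2\Lambda^{2b-2}\chi^2(M_2\|Q^2)$.

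The infimum of the last divergence over priors is $\chi$. Lemma 4.1 gives $\Gamma_b(Q)\le(b-1)\Lambda^{2b-2}\chi/2$, and Theorem 4.5 follows. ∎

## D Proof of the Optimal Growth Rate

There are four steps. We bound the null drift on a cube by moment discrepancies, turn that bound into a quadratic inequality, lift it to a batch, and construct a matching hard alternative. Implicit constants depend only on $d,s,s',L$.

Direct comparison of the two expressions for $\kappa$ shows that
$$\frac{d-2s+2s'}{s+s'}\le\kappa\le\frac d{s+s'}.\tag{8}$$

### D.1 A Local Drift Inequality

Fix $Q\in\mathcal Q(\varepsilon)$. After changing the sign of $B$ if needed, its expected conditional covariance is at least $\varepsilon$. Put $r_A=A-\mathbb E_Q[A\mid C]$ and $r_B=B-\mathbb E_Q[B\mid C]$, using the versions in (6).

Let $P$ be any positive multiple of a null law. Write $u,v$ for the conditional means of $r_A,r_B$ under it. Both are bounded by 2, and the conditional mean of $r_Ar_B$ is $uv$.

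For a cube $I$ of side $h_I$, write
$$P_I[G]=|I|^{-1}\int G\,1\{c\in I\}\,dP,$$
and define $Q_I$ likewise. Let $e_I(c)$ list an orthonormal basis of the polynomials of degree at most $2\lceil s\rceil$, under the uniform law on $I$. Put
$$\Xi_I=e_I(c)\otimes(1,r_A,r_B),\qquad M_I=\big|P_I[\Xi_I]-Q_I[\Xi_I]\big| .$$
We have $|\Xi_I|\lesssim1$ on $I$. For a polynomial $\pi$ of at most that degree, with supremum norm $\|\pi\|$ on $I$,
$$|P_I[\pi]-Q_I[\pi]|,\quad |P_I[\pi u]|,\quad |P_I[\pi v]|\ \le\ \|\pi\|M_I.\tag{9}$$
In particular $P_I[1]\le2+M_I$.

We claim that
$$\sup_I|u|\lesssim M_I+h_I^s,\qquad P_I[|v|]\lesssim M_I+h_I^{s'}.\tag{10}$$
For the first bound we may assume $M_I\le1$. Let $\pi$ be a Taylor polynomial of $u$, so that $\|u-\pi\|\lesssim h_I^s$ and $\|\pi\|\lesssim1$. Equivalence of norms on polynomials, the lower bound on the density of $Q$, and (9) give
$$\|\pi\|^2\lesssim Q_I[\pi^2]\le P_I[\pi u]+P_I[\pi(\pi-u)]+\|\pi\|^2M_I\lesssim\|\pi\|(M_I+h_I^s).$$
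This proves the first bound. The same argument gives $\sup_I|v|\lesssim M_I+h_I^{s'}$, which is trivial if $s'=0$. The second bound follows from $P_I[|v|]\le2\sup_I|v|+2M_I$.

Now fix a cube $I$ of side $h$. Its level-$j$ dyadic subcubes have side $h_j=2^{-j}h$. Let $M_j^2$ be the average of $M_{I'}^2$ over these subcubes $I'$.

Let $u_j$ be the piecewise Taylor approximation of $u$ at level $j$, and write
$$u=u_0+\sum_{j=1}^J(u_j-u_{j-1})+(u-u_J).$$
By (10), $\|u_0\|\lesssim M_0+h^s$. Also $\|u_j-u_{j-1}\|\lesssim h_j^s$ and $\|u-u_J\|\lesssim h_J^s$.

Multiply by $v$ and integrate. Apply (9) to the polynomial terms and (10) to the remainder, subcube by subcube. Averaging and Cauchy–Schwarz give
$$P_I[r_Ar_B]\le K_1\Big(M_0^2+\sum_{j=0}^Jh_j^sM_j+h_J^{s+s'}\Big),\tag{11}$$
where $K_1$ does not depend on $J$, $h$ or $P$.

### D.2 A Quadratic Bound

Partition $[0,1]^d$ into $n=h^{-d}\asymp\varepsilon^{-\kappa}$ dyadic cubes, with $n\ge8$. Let $J\ge0$ be the least integer with $K_1h_J^{s+s'}\le\varepsilon/8$. By (8), $h\gtrsim\varepsilon^{1/(s+s')}$, so $h_J\asymp\varepsilon^{1/(s+s')}$.

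Put $\eta=|s-d/4|>0$ and
$$w_j=2^{-jd/2}\big(2^{-\eta j}+2^{-\eta(J-j)}\big),\qquad 0\le j\le J.$$
Then $w_0\ge1$, and
$$\sum_jw_j2^{jd/2}\lesssim1,\qquad\sum_jw_j2^{jd}\lesssim\frac1\varepsilon,\qquad\sum_j\frac{h_j^{2s}}{w_j}\lesssim\varepsilon .\tag{12}$$
We check these in turn.

- The first sum is geometric.
- The second is $\lesssim2^{Jd/2}$. By (8), $2^{Jd}\asymp\varepsilon^{\kappa-d/(s+s')}\le\varepsilon^{-2}$.
- If $s>d/4$, the third is at most $h^{2s}\sum_j2^{-\eta j}\lesssim\varepsilon$. If $s<d/4$, it is at most
$$h^{2s}2^{2\eta J}\sum_j2^{-\eta(J-j)}\lesssim h^{d/2}h_J^{2s-d/2}\asymp\varepsilon .$$

By Cauchy–Schwarz and (12), $\sum_jh_j^sM_j\lesssim(\varepsilon\sum_jw_jM_j^2)^{1/2}$. Inserting this into (11) and using the arithmetic–geometric mean inequality gives
$$P_I[r_Ar_B]\le\frac\varepsilon4+K_2\sum_jw_jM_j^2=\frac\varepsilon4+K_2\big|P_I[\xi]-Q_I[\xi]\big|^2.\tag{13}$$
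Here $\xi$ has one block $\sqrt{w_j}\,2^{jd/2}1\{c\in I'\}\,\Xi_{I'}$ for each $j\le J$ and each level-$j$ subcube $I'$ of $I$.

For observations in $I$,
$$|\langle\xi(z),\xi(z')\rangle|\lesssim\sum_jw_j2^{jd}\,1\{c,c'\text{ share a level-}j\text{ subcube}\}.$$
Under $Q$ conditioned on $I$, each level-$j$ subcube has probability $\lesssim2^{-jd}$. Together with (12), this yields
$$\sup|\langle\xi,\xi'\rangle|\lesssim\frac1\varepsilon,\qquad \mathbb E_Q\big[\langle\xi,\xi'\rangle^2\mid C,C'\in I\big]\lesssim1,$$
$$\sup|\langle\xi,Q_I[\xi]\rangle|+|Q_I[\xi]|^2\lesssim1.\tag{14}$$

### D.3 From Pairs to Batches

Suppose first that $2\le b\le n$. The numbers $\theta_I=Q_I[r_Ar_B]$ have average at least $\varepsilon$. Among the cubes with $\theta_I\ge\varepsilon/2$, keep the $n/8$ with the largest values, or all of them if there are fewer. The kept cubes have total $Q$-mass at most $1/4$, and their values satisfy $\sum_I\theta_I\ge n\varepsilon/16$.

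Visit the kept cubes in a fixed order. At each cube, reveal which observations of the batch fall in it, along with their values.

On reaching $I$, suppose that $m$ observations remain. Under a null law they are conditionally i.i.d. from $P'$, that law conditioned on avoiding the earlier cubes. Since designs are unrestricted, $P'$ is again a null law.

Let $\omega\in[3/4,1]$ be the $Q$-probability of avoiding the earlier cubes. Define
$$X(z)=\omega n1_I(c)\,r_Ar_B,\qquad\zeta(z)=\omega n1_I(c)\,\xi(z)-Q_I[\xi],$$
$$H(z,z')=\frac{X(z)+X(z')}2-\frac\varepsilon4-K_2\langle\zeta(z),\zeta(z')\rangle .$$
By (13), applied to $\omega P'$, the mean of $H$ on two remaining observations is at most zero under the null. Under $Q$ it equals $\theta_I-\varepsilon/4\ge\theta_I/2$.

The function $H$ treats all observations outside $I$ alike, so we write $*$ for any of them. Set $G_I=0$ if $m<2$. Otherwise set
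$$G_I=n^{-2}\times\begin{cases}\binom m2H(*,*)&\text{if no observation falls in }I,\\(m-1)H(z,*)&\text{if only }z\text{ does},\\H(z,z')&\text{if only }z,z'\text{ do},\\0&\text{if three or more do.}\end{cases}$$
Let $x$ be the probability that a remaining observation falls in $I$. The binomial probabilities of the first three cases give the exact identity
$$\mathbb E[G_I\mid\text{earlier cubes}]=\binom m2n^{-2}(1-x)^{m-2}\,\mathbb EH .\tag{15}$$
In particular, this conditional mean is nonpositive under every null law.

By (14), $|G_I|$ is $O((m/n)^2)$ in the first case, $O(m/n)$ in the second, and $O(1/\varepsilon)$ in the third. Conditionally on the third case, its second moment under $Q$ is $O(1)$.

Under $Q$ we have $x\le8/(3n)\le1/3$ and $m\le n$. So $(1-x)^{m-2}\gtrsim1$, and the third case has probability $O((m/n)^2)$. Therefore
$$\mathbb E_Q[G_I\mid\text{earlier cubes}]\gtrsim\binom m2\frac{\theta_I}{n^2},\qquad\mathbb E_Q[G_I^2\mid\text{earlier cubes}]\lesssim\binom m2\frac1{n^2}.$$

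Take $\lambda=c_0\varepsilon$ with $c_0$ a small constant, so that $|\lambda G_I|\le1/2$. By (15), the product $E=\prod_I(1+\lambda G_I)$ has mean at most one under every null law.

Now use (1), the bound $\theta_I\ge\varepsilon/2$, and $\mathbb E_Q\binom m2=\omega^2\binom b2$. For $c_0$ small enough,
$$\mathbb E_Q\log E\gtrsim\binom b2\frac\varepsilon{n^2}\sum_I\theta_I\gtrsim\frac{b(b-1)\varepsilon^2}n .$$

If $b>n$, multiply this construction over $\lfloor b/n\rfloor$ disjoint sub-batches of size $n$. That gives $\mathbb E_Q\log E\gtrsim b\varepsilon^2$. For $b=1$ there is nothing to prove.

In each case $E$ belongs to the set $\mathcal E$ of Lemma B.2. That lemma, with $\rho$ the Lebesgue measure, gives the lower bound of Theorem 4.6 with a strategy that depends on neither $Q$ nor $\varepsilon$.

### D.4 A Hard Alternative

We use random-sign bumps, as in Robins et al. (2009). Let the design be uniform and $A,B\in\{\pm1\}$. Fix a smooth nonzero $\psi$ with $|\psi|\le1$, supported in the interior of the unit cube. Partition $[0,1]^d$ into $n=h^{-d}$ cubes, and let $\psi_I$ be the copy of $\psi$ rescaled to the cube $I$.

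For a small constant $c_1\le1/6$, put
$$a=c_1h^s,\qquad a'=\begin{cases}c_1h^s,&s>d/4,\\c_1h^{s'},&s<d/4.\end{cases}$$
Choose the integer $1/h$ so that $\varepsilon\le aa'\int\psi^2\lesssim\varepsilon$. In both cases $a'^4/n\asymp\varepsilon^{2+\kappa}$.

For signs $\sigma=(\sigma_I)$, let $P_\sigma$ be the conditionally independent law with means $a\sigma_I\psi_I$ and $a'\sigma_I\psi_I$ on $I$. It satisfies (6) when $c_1$ is small. Let $Q$ have conditional probabilities $(1+aa'\psi_I^2AB)/4$ on $I$. Its conditional means vanish, and $Q\in\mathcal Q(\varepsilon)$.

On $I$ we have
$$\frac{dP_\sigma}{dQ}=1+\sigma_I\delta,\qquad\delta=\frac{\psi_I\,(aA+a'B)}{1+aa'\psi_I^2AB}.$$
Here $\mathbb E_Q[\delta\mid C]=0$ and $\delta^2\le\tau:=9a'^2\le1/4$.

Let $M$ be the uniform mixture of the laws $P_\sigma^b$. Given the covariates, $dM/dQ^b$ is a product over cubes. A cube containing $N$ observations contributes
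$$L=\tfrac12\prod_{i\le N}(1+\delta_i)+\tfrac12\prod_{i\le N}(1-\delta_i).$$
If $N\le1$, then $L=1$. In general,
$$L\ge\prod_i(1-\delta_i^2)^{1/2}\ge e^{-N\tau},\qquad \mathbb E(L-1)^2\le\cosh(N\tau)-1,$$
where the second bound follows by expanding $L$ over subsets of even size.

If $N\tau\le1$, then (7) gives $-\mathbb E\log L\le2N^2\tau^2$. If $N\tau>1$, then $-\log L\le N\tau\le N^2\tau^2$. So in all cases $-\mathbb E\log L\le4N(N-1)\tau^2$. Summing over cubes and averaging over the covariates,
$$\mathrm{KL}(Q^b\|M)\le\frac{4b(b-1)\tau^2}n\lesssim b(b-1)\varepsilon^{2+\kappa}.$$

Finally, let $P_0$ make $A$ and $B$ independent fair signs, independent of $C$. It has the same laws of $A\mid C$ and $B\mid C$ as $Q$, and
$$\mathrm{KL}(Q^b\|P_0^b)\le b(aa')^2\lesssim b\varepsilon^2 .$$
Applying Lemma 4.1 to $M$ and to $P_0^b$ completes the proof of Theorem 4.6. ∎

## E Proof of Proposition 5.1

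Choose primes $n_j$ with $\sum_j2/n_j\le2^{-D-2}$. Let $C=(C_j)_j$ take values in $\prod_j\mathbb F_{n_j}^D$, and let $\nu$ be the uniform product measure.

The model has one conditional for each $j$ and each affine hyperplane $H\subset\mathbb F_{n_j}^D$. Under it, $A,B\in\{0,1\}$ are independent, each with mean $1/4+1\{C_j\in H\}/2$.

Under $Q$, draw $C\sim\nu$ and an independent fair bit $U$. Given $U$, draw $A,B$ independently with mean $1/4+U/2$. Then $\operatorname{Cov}(A,B\mid C)=1/16$.

**Batches of size $D+1$ succeed.** Let $\mathcal R$ be the event that the $D+1$ covariates are affinely dependent in some coordinate $j$. Put
$$V=\prod_{i=1}^{D+1}\big(2A_i-\tfrac12\big)-1_{\mathcal R}.$$
Consider a null law with conditional $(j,H)$ and any design. The product has mean $P(C_j\in H)^{D+1}$, the probability that all the points lie in $H$. This is at most the probability of $\mathcal R$, so $V$ is a payoff.

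Under $Q$, affine dependence in coordinate $j$ has probability at most $2/n_j$. Hence $\mathbb E_QV\ge2^{-D-2}$. By (1), $\Gamma_{D+1}(Q)$ is at least a positive constant depending only on $D$.

**Smaller batches fail.** Let $P_{j,H}$ have conditional $(j,H)$ and design
$$\tfrac12\nu(\cdot\mid C_j\in H)+\tfrac12\nu(\cdot\mid C_j\notin H).$$
It is mutually absolutely continuous with $Q$. Fix $b\le D$, and let $M_j$ be the average of $P_{j,H}^b$ over $H$.

Under $M_j$, the bits $1\{C_j\in H\}$ are i.i.d. and fair. Condition on them, and match them with the bits $U$ of $Q^b$.

The points on $H$ are affinely dependent with probability at most $2/n_j$, and the same bound holds for uniform points. Given affine independence, both laws are uniform on independent tuples, by affine invariance. Each point off $H$ is within $1/n_j$ of uniform in total variation. Therefore
$$\mathrm{TV}(M_j,Q^b)\le(D+2)/n_j .$$

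Apply (5) to every $M_j$, truncate $W_t$, and let $j\to\infty$. Removing the truncation gives $\int W_t\,dQ^b\le W_{t-1}$. The wealth is thus a $Q$-supermartingale, and its power is at most $\alpha$.

**Finite models.** Keep only coordinate $j$. The lower bound on $\Gamma_{D+1}$ is unchanged. Since $dP_{j,H}/dQ\ge1/32$, the ratio $L=dM_j/dQ^D$ satisfies $-\log L\le32^D(1-L)_+$. So $\mathrm{KL}(Q^D\|M_j)\le32^D(D+2)/n_j$, and Lemma 4.1 gives $\Gamma_D\to0$ as $j\to\infty$. ∎
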